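# HARMLESS CONFORMAL PREDICTION: WHICH MODIFICATIONS OF APS NEVER LOSE EFFICIENCY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncated conformal prediction applies a sparsifying operator to a classifier's output before computing adaptive prediction sets (APS), and is conjectured to improve efficiency under sparsity. We ask which modifications of APS could carry such a guarantee. Call a modification *harmless* if, at equal marginal coverage, it never increases the expected set size when the predicted probabilities are correct. We obtain three results. (i) A rule that never loses more than $\varepsilon$ labels to APS never loses more than $81\varepsilon$ labels to *any* predictor whose conditional coverage is at least as good, whatever the number of classes. (ii) A score is harmless exactly when it never reverses an ordering on which the APS and LAC scores strictly agree. (iii) The only harmless operators are mixtures of the identity and the argmax. Truncation is therefore not harmless, although it becomes so when its normalization step is omitted.

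## 1 INTRODUCTION

Conformal prediction (CP) gives marginal coverage with any score function, so scores are judged by set size and conditional coverage. Given the true class probabilities, LAC minimizes size under marginal coverage (Sadinle et al., 2019), and APS minimizes size under conditional coverage (Romano et al., 2020). Many later methods modify APS in the hope of making its sets smaller.

The paper *Truncated Conformal Prediction* (Anonymous, hereafter TCP) does so with an operator on the probability simplex, which zeroes small entries and rescales the others. Its Conjecture 9 asserts that this improves efficiency under sparsity and under group sparsity. A sparsity assumption allows the classifier to be exactly right. At a fixed truncation level, the conjecture therefore requires at least that the operator do no harm in that case. This leads to the following question:

*Which operators, and more generally which prediction rules, can never lose to APS, and what else does this guarantee?*

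**First**, not losing to APS is much stronger than it appears. Up to a universal constant, the worst-case loss to APS equals the worst-case distance from the whole Pareto frontier between size and conditional coverage (Theorem 4). **Second**, we classify all harmless rules, without continuity or symmetry assumptions (Theorem 5), and show that they reach every point of this frontier (Proposition 7). **Finally**, we find all harmless operators (Theorem 8). They form a one-parameter family that contains no sparsifier other than the argmax.

## 2 RELATED WORK

The oracle optimality of LAC and APS is treated by Angelopoulos et al. (2024, Chapter 5). The size comparisons we know for modifications of APS each concern one method. With a suitable penalty, RAPS is no larger than conformal top-$k$ sets (Angelopoulos et al., 2021). Dabah & Tirer (2025) give sufficient conditions for temperature scaling to shrink or enlarge a set, and Theorem 4 of TCP adapts their approach to truncation. Campos et al. (2025) build scores from sparse activations, and Boman (2026) benchmarks many scores. Luo & Zhou (2024) learn weighted averages of the LAC, APS and rank scores, and compete with the best weights. Our results give necessary and sufficient conditions over all rules.

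Describing a predictor by the conditional coverage it assigns to each input is an established technique (Kiyani et al., 2025; Wang & Dobriban, 2026). Bach (2025) learns the trade-off between size and conditional coverage with a convex loss. Braun et al. (2026) evaluate predictors through convex functions of their conditional coverage, which motivates Definition 3.

Our proofs use the transfers of Hardy et al. (1934). Deriving a global property from pairwise conditions on a rich domain also has a precedent in mechanism design (Saks & Yu, 2005). We know of no earlier form of Theorem 4, Theorem 8, or the necessity part of Theorem 5.

## 3 SPARSITY CLASSES AND PREDICTION RULES

**Notations.** For $p\in\Delta^{K-1}$, let $p_{(1)}\ge\dots\ge p_{(K)}$ be its sorted entries and $S_j=\sum_{i\le j}p_{(i)}$ its *breakpoints*. Define
$$P_p(v)=p_{(j)}\quad\text{for }v\in(S_{j-1},S_j],\qquad L_p(c)=\int_0^c\frac{dv}{P_p(v)}.$$
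The function $P_p$ is nonincreasing, so $L_p$ is convex. We write $P_p(v+)$ for the right limit, and $\pi_y(x)=\mathbb P(Y=y\mid X=x)$. All maps are measurable.

**Definition 1** (Sparsity Class). *A Borel set $\mathcal D\subseteq\Delta^{K-1}$ is a sparsity class of order $d\ge2$ if its members have at most $d$ nonzero entries and it contains all probability vectors supported on some fixed set of $d$ labels. An exact model is a law of $(X,Y)$ with $\pi(X)\in\mathcal D$, for which the classifier outputs $\hat\pi=\pi$.*

This covers the sparsity structure of TCP ($d=K-1$), its group sparsity structure ($d$ is the largest group size), and the full simplex. We fix one class $\mathcal D$ throughout.

**Rules and Scores.** A *rule* is a map $\phi:\mathcal D\to[0,1]^K$ giving the probability with which each label is included. Its size is $|\phi(p)|=\sum_y\phi_y(p)$, and its conditional coverage is $c_\phi(p)=\sum_yp_y\phi_y(p)$. Always $|\phi(p)|\ge L_p(c_\phi(p))$. We call $\phi$ *greedy* if equality holds for all $p$. Equivalently, $\phi$ takes labels from the support only, in decreasing order of probability.

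We use randomized APS with random tie-breaking. The label of rank $j$ has APS score $v=S_{j-1}+Up_{(j)}$, where $U\sim\mathrm{Unif}(0,1)$, and LAC score $1-P_p(v)$. Thresholding $v$ at $q\in(0,1)$ gives a greedy rule $A_q$ with coverage $q$ and size $L_p(q)$.

A general *score* is a function $s(p,v)$, nondecreasing in $v$, evaluated at the APS score of each label in the support. Its threshold $q$ gives a greedy rule with coverage $c_q(p)=\sup\{v:s(p,v)\le q\}$, where $\sup\emptyset=0$.

**Definition 2** (Harm). *The harm of a rule is its worst-case excess size over APS at equal marginal coverage:*
$$H(\phi)=\sup_{\text{exact models}}\Big\{\mathbb E|\phi(\pi(X))|-\mathbb E L_{\pi(X)}(\beta)\Big\},\qquad \beta=\mathbb E\,c_\phi(\pi(X)).$$
*Let $H_2(\phi)$ be the same supremum over models in which $\pi(X)$ takes at most two values. A rule is harmless if $H(\phi)=0$. A score is harmless if all its thresholds give harmless rules.*

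A *competitor* is any randomized set predictor $\psi:\mathcal X\to[0,1]^K$. It may be designed with full knowledge of the model. Write $c_\psi(x)=\sum_y\pi_y(x)\psi_y(x)$.

**Definition 3** (Frontier Gap). *In a given model, $\psi$ covers as well as $\phi$ if*
$$\mathbb E(v-c_\psi)_+\le\mathbb E(v-c_\phi)_+\qquad\text{for all }v\in[0,1].\tag{1}$$
*The frontier gap $G(\phi)$ is the supremum of $\mathbb E|\phi|-\mathbb E|\psi|$ over all exact models and all such $\psi$.*

Condition (1) is second-order stochastic dominance: $\psi$ has no larger expected shortfall below any coverage target. Thus $G(\phi)=0$ means that, in every model, no predictor that covers as well as $\phi$ is smaller.

## 4 HARMLESS RULES AND THEIR GUARANTEES

In this section, we compare harm with the frontier gap (Section 4.1), classify harmless rules (Section 4.2) and operators (Section 4.3), and give examples (Section 4.4). Proofs are in Appendix A.

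### 4.1 APS IS A UNIVERSAL BENCHMARK

**Theorem 4** (Harm Controls the Frontier Gap). *For every sparsity class and every rule,*
$$H_2(\phi)\le H(\phi)\le G(\phi)\le81\,H_2(\phi).$$
*In no sparsity class can $81$ be replaced by a constant smaller than $2$.*

Both $H$ and $G$ can be of order $d$, yet their ratio is bounded. APS can only equalize coverage completely, whereas a competitor may equalize it partially or permute it among inputs. The theorem says that whenever this freedom saves $g$ labels, plain APS saves about $g/81$ labels or more in some model with at most two probability vectors. These vectors need not occur in the original model.

### 4.2 CLASSIFICATION OF HARMLESS RULES

**Theorem 5** (Harmless Rules). *For a rule $\phi$ with coverage $c=c_\phi$, the following are equivalent.*

*(a) $H(\phi)=0$.*

*(b) $G(\phi)=0$.*

*(c) $\phi$ is greedy, and $c(p)<c(p')$ implies $P_p(c(p)+)\le P_{p'}(c(p'))$.*

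*(d) $\phi$ is greedy, and there is a nondecreasing $h:(0,1)\to[0,1]$ such that, for every $p$,*
$$P_p(v)\ge h(v)\ \text{ for }v<c(p),\qquad P_p(v)\le h(v)\ \text{ for }v>c(p).$$

In words, a harmless rule adds labels while their probability clears a bar. The bar depends only on the coverage already collected, and it never falls.

**Corollary 6** (Harmless Scores). *A score is harmless if and only if, for all $p,p'\in\mathcal D$ and all $v,v'$ that are not breakpoints of $p,p'$ respectively,*
$$v<v'\ \text{ and }\ P_p(v)>P_{p'}(v')\quad\Longrightarrow\quad s(p,v)\le s(p',v').\tag{2}$$
*In particular, every function of the APS and LAC scores that is nondecreasing in both is harmless.*

*Suppose also that $s$ is strictly increasing in $v$. Fix any one calibration size $n$ and level $\alpha$ with $k=\lceil(1-\alpha)(n+1)\rceil\le n$. Let $Z_s$ be the expected size of the split conformal set given i.i.d. calibration data. Then $s$ is harmless if and only if $Z_s$ is stochastically at most $Z_{\mathrm{APS}}$ in every exact model.*

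The second part explains why Definition 2 involves all coverage levels. The next result shows that nothing is lost by using only harmless rules.

**Proposition 7** (Completeness). *For every exact model and every competitor $\psi$, some harmless rule covers as well as $\psi$ and has no larger expected size.*

### 4.3 CLASSIFICATION OF HARMLESS OPERATORS

An *operator* is a map $T:\mathcal D\to\Delta^{K-1}$. It is harmless if $A_q\circ T$ is harmless for all $q\in(0,1)$. Call $p$ *tie-free* if its nonzero entries are distinct, as TCP assumes. Let $e(p)$ be the vertex of the simplex at a most probable label of $p$.

**Theorem 8** (Harmless Operators). *If $T$ is harmless, there is a single $\kappa\in[0,1]$ such that*
$$T(p)=\kappa p+(1-\kappa)e(p)\tag{3}$$
*for all tie-free $p\in\mathcal D$. Conversely, every operator defined by (3) is harmless.*

This excludes temperature scaling at any temperature other than one, and sparsemax. It also excludes the operator $T_\lambda$ of TCP, which keeps the top entry and all entries above $\lambda$ and then normalizes. For $T_\lambda$, the failure occurs at every level.

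**Corollary 9** (Truncation Is Not Harmless). *For every sparsity class, $\lambda\in(0,1/2)$ and $\alpha\in(0,1)$, there is an exact model in which truncated APS has strictly larger expected size than APS at coverage $1-\alpha$.*

Conjecture 9 of TCP is therefore false for a fixed truncation level. This is consistent with the gains reported there for a level tuned to the data.

### 4.4 EXAMPLES

**Example 10** (Truncation Can Double the Size). Let $\alpha=0.1$ and $\lambda=0.01$. Take two equally likely vectors with top entry $0.9$. The first has five further entries $0.02$, and the second has ten further entries $0.01$. APS always returns one label. Truncation fixes the first vector and maps the second to a vertex, so its threshold solves $(q+0.9q)/2=0.9$. Hence $q=18/19$, and the expected size is $\frac12(\frac{64}{19}+\frac{18}{19})=\frac{41}{19}$.

**Example 11** (Truncation Without Normalization Is Harmless). Delete the same labels as $T_\lambda$, but keep the original APS scores of the others. This rule is greedy with coverage $\min\{q,\rho^\lambda(p)\}$, where $\rho^\lambda(p)$ is the retained mass. Theorem 5(d) holds with $h(v)=\min\{v,\lambda\}$ for $v<q$ and $h(v)=1$ otherwise. The rule therefore has zero frontier gap for every $\lambda$ and $q$.

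**Example 12** (RAPS Is Not Harmless). RAPS adds $\gamma(j-k_{\rm reg})_+$ to the APS score at rank $j$, with $\gamma>0$. Suppose $d\ge m=\max\{k_{\rm reg}+1,3\}$. Let $p$ be uniform on $m$ labels, and let $p'=(1-2\theta,\theta,\theta)$ with $0<2\theta<1/m$. Points $v<v'$ in $(1-2\theta,1-\theta)$ have rank $m$ in $p$ and rank $2$ in $p'$. They violate (2) whenever $v'-v<\gamma$.

## 5 CONCLUSION

Never losing to APS forces a rule to lie on the size–coverage frontier in every exact model, and this implication is stable with a dimension-free constant. Many scores have this property, but almost no operators do. Our guarantees concern randomized APS and correct probabilities. The negative results persist over any larger family of models, while the positive ones make no claim about a misspecified classifier. The best constant in Theorem 4 lies in $[2,81]$, and we have not determined it.

# Appendix

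## A PROOFS

### A.1 PROOF OF THEOREM 4

We need three lemmas. The first extracts a price for coverage from comparisons with APS. The second bounds the gain from one transfer of coverage between two inputs. The third shows that a competitor can be reached with at most two transfers per input on average.

Write $\varepsilon=H_2(\phi)$ and $c(p)=c_\phi(p)$. Let $m_p[u,v]=(L_p(v)-L_p(u))/(v-u)$, which is nondecreasing in both $u$ and $v$ by convexity.

**Lemma 13** (Prices). *If $v$ lies strictly between two values of $c$, there is $t(v)\in\mathbb R$ such that, for all $p\in\mathcal D$,*
$$c(p)<v\ \Longrightarrow\ t(v)\le m_p[c(p),v]+\frac{\varepsilon}{v-c(p)},\tag{4}$$
$$c(p)>v\ \Longrightarrow\ m_p[v,c(p)]\le t(v)+\frac{\varepsilon}{c(p)-v}.\tag{5}$$

*Proof.* Let $x=v-c(p)>0$ and $y=c(p')-v>0$. Give $p$ and $p'$ probabilities $y/(x+y)$ and $x/(x+y)$. The marginal coverage is $v$, and the excess size over APS is at least
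$$\frac{xy}{x+y}\big(m_{p'}[v,c(p')]-m_p[c(p),v]\big).\tag{6}$$
This is at most $\varepsilon$, so $m_{p'}[v,c(p')]-\varepsilon/y\le m_p[c(p),v]+\varepsilon/x$. Let $t(v)$ be the infimum of the right side over $p$. $\square$

**Lemma 14** (One Transfer). *Let $c=c(p)<c'=c(p')$ and $0<f\le c'-c$. Then*
$$\Gamma(f):=\big[L_{p'}(c')-L_{p'}(c'-f)\big]-\big[L_p(c+f)-L_p(c)\big]\le40\varepsilon.$$

*Proof.* Since $\Gamma$ is concave and $\Gamma(0)=0$, we have $\Gamma(f)\le2\Gamma(f/2)$. It suffices to prove $\Gamma(f)\le20\varepsilon$ for $f\le(c'-c)/2$. Put $a=m_p[c,c+f]$ and $b=m_{p'}[c'-f,c']$, so that $\Gamma(f)=f(b-a)$. We fix an arbitrary $\eta>\varepsilon/f$ and show that $b\le a+20\eta$.

Define
$$v_0=c+\tfrac f2<v_1=c+f\le w_1=c'-f<w_0=c'-\tfrac f2.$$
By (4) and (5),
$$t(v_i)\le a+2\eta,\qquad b\le t(w_i)+2\eta\qquad(i=0,1).\tag{7}$$
We carry the bound on $t$ from left to right with auxiliary vectors. Call $\sigma\in\mathcal D$ an *$r$-probe* on $(u,u')$ if $P_\sigma=1/r$ on that interval.

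*Claim. Let $c<u<u'<c'$ with $u'-u\ge f/2$. If there is an $r$-probe on $(u,u')$ and $t(u)\le r-4\eta$, then $t(u')\le r+4\eta$.*

Indeed, if $c(\sigma)\ge u+f/4$, then (5) gives $r\le m_\sigma[u,c(\sigma)]\le t(u)+4\varepsilon/f<r$, a contradiction. Hence $c(\sigma)<u'-f/4$, and (4) gives $t(u')\le m_\sigma[c(\sigma),u']+4\eta\le r+4\eta$.

Set $\ell=a+6\eta$, so that $t(v_i)\le\ell-4\eta$. Probes must have at most $d$ nonzero entries, which leads to four cases.

**Case 1: $\ell\le2$.** Let $g=1/p'_{(1)}$. By (5) and (7), $g\le m_{p'}[v_1,c']\le a+3\eta$. If $p'_{(1)}\ge c'$, then $b=g$ and we are done. Otherwise put $u=\max\{w_0,p'_{(1)}\}<c'$. The vector $(\frac12,\frac12)$ is a $2$-probe on $(v_1,u)$, so $t(u)\le2+4\eta$. Then (5) yields
$$\int_u^{c'}\Big(\frac1{P_{p'}}-2\Big)\le4\eta(c'-u)+\varepsilon\le3\eta f.$$
The reciprocals of two entries of a probability vector sum to at least $4$. Therefore $1/P_{p'}-g\le2(1/P_{p'}-2)$ on $(u,c')$, and
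$$\frac f2(b-g)\le\int_{w_0}^{c'}\Big(\frac1{P_{p'}}-g\Big)=\int_u^{c'}\Big(\frac1{P_{p'}}-g\Big)\le6\eta f.$$
Hence $b\le a+15\eta$.

**Case 2: $\ell>2$ and $\ell':=\ell+8\eta\le d$.** Take $\lfloor\ell\rfloor$ entries $1/\ell$ and put any remaining mass on one more label. This gives an $\ell$-probe on $(0,2/3)$. Taking $\lfloor\ell'\rfloor-1$ entries $1/\ell'$, with the remaining mass on one label, gives an $\ell'$-probe on $(2/3,1)$.

Let $z$ be the point of $[v_1,w_1]$ nearest to $2/3$. If $z>v_1$, then $z\le2/3$, and the claim on $(v_0,z)$ gives $t(z)\le\ell+4\eta=\ell'-4\eta$. If $z=v_1$, the same bound follows from (7).

If $z=w_1$, then (7) now gives $b\le a+12\eta$. Otherwise $z\ge2/3$, and the claim on $(z,w_0)$ together with (7) gives $b\le\ell'+6\eta=a+20\eta$.

**Case 3: $\ell\le d<\ell+8\eta$.** The uniform vector on $d$ labels is a $d$-probe on $(v_1,w_0)$. Hence $b\le d+6\eta<a+20\eta$.

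**Case 4: $\ell>d$.** If $(d-1)/\ell\ge1-v_1$, the vector with $d-1$ entries $1/\ell$ and one larger entry is an $\ell$-probe on $(v_1,w_0)$. Then $b\le\ell+6\eta=a+12\eta$.

Otherwise $1/(1-v_1)<\ell/(d-1)$. Apply (4) to $p$ at $w_0$, and use (7) and $L_p(1)\le d$:
$$b\le m_p[v_1,1]+3\eta\le\frac{d-L_p(v_1)}{1-v_1}+3\eta.$$
If $v_1\ge p_{(1)}$, then $L_p(v_1)\ge1$ and the fraction is at most $\ell$. If $v_1<p_{(1)}$, then $a=1/p_{(1)}$, $L_p(v_1)=av_1$ and $0\le d-a<6\eta$. The fraction then equals
$$a+\frac{d-a}{1-v_1}\le a+\frac{(d-a)(a+6\eta)}{d-1}\le a+\frac{6\eta d}{d-1}\le a+12\eta.$$
Either way, $b\le a+15\eta$. $\square$

**Lemma 15** (Few Transfers). *Let $c,c^*\in[0,1]^N$ and*
$$R=\max_{v\in[0,1]}\sum_{k=1}^N\big[\min(c_k,v)-\min(c_k^*,v)\big].$$
*There is a list of at most $2N$ triples $(i,j,f)$, each with $c_i<c_i^*$, $c_j^*<c_j$ and $0<f\le c_j-c_i$, such that:*

- *for each $i$ with $c_i<c_i^*$, the amounts $f$ with first index $i$ sum to at most $c_i^*-c_i$;*
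- *for each $j$ with $c_j^*<c_j$, those with second index $j$ sum to $c_j-c_j^*-r_j$, where $r_j\ge0$ and $\sum_jr_j\le R$.*

*Proof.* Color $[c_i,c_i^*]$ blue when $c_i<c_i^*$, and $[c_j^*,c_j]$ red when $c_j^*<c_j$. The sum defining $R$ is the total red length minus the total blue length within $[0,v]$.

Sweep from left to right, processing endpoints one at a time. Keep the active intervals in *groups*, each of which is a red–blue pair or a single interval. When an interval starts, or its partner ends, pair it with a single of the other color if one exists. Otherwise make it a single. Singles of different colors then never coexist. Each endpoint creates at most one group, so at most $2N$ groups arise.

Identify each group with the subinterval on which it exists, and discard groups of length zero. Each colored interval is tiled by its groups. A pair formed by $i$ and $j$ lies in $[c_i,c_j]$, and it gives one triple whose amount is its length.

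Next, process the red singles in order of their right endpoints. Match the length of each against the unmatched length of the blue singles to its left, one blue single at a time and as much as possible. Each match gives a triple and exhausts at least one single. Its amount is at most the length of the blue single, which lies in $[c_i,c_j]$. There are thus at most as many triples as groups.

If some red length remains unmatched, let $J$ be the last red single not fully matched, and let $v$ be its right endpoint. Every blue single lies to the left of $J$ or to the right of $v$. Those on the left were exhausted by red singles processed no later than $J$, all of which lie in $[0,v]$. The unmatched red length is therefore at most the red minus the blue length of singles within $[0,v]$. Pairs contribute equally to both colors, so this is at most $R$. $\square$

*Proof of Theorem 4.* Clearly $H_2\le H$. By Jensen's inequality, the greedy predictor with constant coverage $\beta$ satisfies (1), so $H\le G$.

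Fix an exact model and a competitor $\psi$ satisfying (1). Draw i.i.d. inputs $X_1,\dots,X_N$, and put $p^k=\pi(X_k)$, $L_k=L_{p^k}$, $c_k=c(p^k)$ and $c_k^*=c_\psi(X_k)$. Apply Lemma 15, writing $R_N$ for $R$.

The map $f\mapsto L_j(c_j)-L_j(c_j-f)$ is concave and vanishes at $0$, so it is subadditive. The map $f\mapsto L_i(c_i+f)-L_i(c_i)$ is increasing and superadditive. Summing Lemma 14 over the triples gives, for every $M>0$,
$$\begin{aligned}\sum_k\big[L_k(c_k)-L_k(c_k^*)\big]&\le80N\varepsilon+\sum_j\big[L_j(c_j)-L_j(c_j-r_j)\big]\\&\le80N\varepsilon+MR_N+\sum_k\int_0^1\Big(\frac1{P_{p^k}}-M\Big)_+.\end{aligned}$$
The summands defining $R_N$ are $1$-Lipschitz in $v$, and their means are nonpositive by (1). The strong law on finite grids then gives $R_N/N\to0$ almost surely. Divide by $N$, let $N\to\infty$, and then let $M\to\infty$. The last term vanishes by dominated convergence, since $\int_0^1 1/P_p\le d$. Thus
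$$\mathbb EL_{\pi(X)}(c_\phi)-\mathbb EL_{\pi(X)}(c_\psi)\le80\varepsilon.$$
One-point models show that $|\phi(p)|\le L_p(c(p))+\varepsilon$. Since $|\psi|\ge L_{\pi(X)}(c_\psi)$, we obtain $G\le81\varepsilon$.

For the last assertion, let $\sigma\in\mathcal D$ be uniform on $d$ labels. Let $\phi$ return those labels at $\sigma$ and the empty set elsewhere. If $\mathbb P(\pi(X)=\sigma)=\beta$, its excess over APS is at most $d\beta-d\beta^2-(1-\beta)\beta\le(d-1)/4$. Now give probability $1/2$ each to $\sigma$ and a vertex. Returning nothing at $\sigma$ and the true label at the vertex gives the same coverage distribution and saves $(d-1)/2$ labels. $\square$

### A.2 PROOFS OF THEOREM 5, COROLLARY 6 AND PROPOSITION 7

*Proof of Theorem 5.* Theorem 4 gives (a)⇔(b).

(a)⇒(c). One-point models show that $\phi$ is greedy. Apply Lemma 14 with $\varepsilon=0$, divide by $f$, and let $f\downarrow0$.

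(c)⇒(d). Define the nondecreasing function $h(v)=\sup\{P_p(c(p)+):c(p)<v\}$. If $v>c(p)$, then $P_p(v)\le P_p(c(p)+)\le h(v)$. If $v<c(p')$, then (c) gives $h(v)\le P_{p'}(c(p'))\le P_{p'}(v)$.

(d)⇒(a). Fix a model with marginal coverage $\beta$. If $c(\pi(X))=\beta$ almost surely, the excess is zero. Otherwise $\beta\in(0,1)$ and some $p$ has $c(p)<\beta$, so $h(\beta)\ge P_p(\beta)>0$. We have $P_p\ge h(\beta)$ on $(\beta,c(p))$, and $P_p\le h(\beta)$ on $(c(p),\beta)$. Hence, for every $p$,
$$L_p(c(p))-L_p(\beta)\le\frac{c(p)-\beta}{h(\beta)}.$$
The right side has mean zero. $\square$

*Proof of Corollary 6.* Suppose (2) fails, and put $q=s(p',v')$. Then $c_q(p)\le v<v'\le c_q(p')$, and
$$P_p(c_q(p)+)\ge P_p(v)>P_{p'}(v')\ge P_{p'}(c_q(p')),$$
so (c) fails. Conversely, suppose (c) fails at threshold $q$. Choose $v$ just above $c_q(p)$ and $v'$ just below $c_q(p')$. The premise of (2) holds, but $s(p,v)>q\ge s(p',v')$.

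For the second part, the APS score of the true label is uniform given $X$ in an exact model. So the $s$-score has the continuous distribution function $F(q)=\mathbb E\,c_q(\pi(X))$. Since the rules are nested, their expected size is a nondecreasing function $\Sigma_s$ of $F(q)$.

At the $k$-th smallest calibration score, $F$ has the law of $B\sim\mathrm{Beta}(k,n+1-k)$ (see Vovk, 2012). Thus $Z_s$ has the law of $\Sigma_s(B)$, and likewise for APS. Comparing quantiles, the stochastic order holds exactly when $\Sigma_s\le\Sigma_{\rm APS}$ almost everywhere on $(0,1)$. Since $\Sigma_s$ is monotone and $\Sigma_{\rm APS}$ is continuous, this is equivalent to the inequality everywhere. At coverage $0$ or $1$, all greedy rules have equal size. $\square$

*Proof of Proposition 7.* Let $\mu$ be the law of $\pi(X)$. Let $\mathcal K$ consist of the functions $c:\mathcal D\to[0,1]$ with $\int(v-c)_+\,d\mu\le\mathbb E(v-c_\psi)_+$ for all $v$, and put $J(c)=\int L_p(c(p))\,d\mu(p)$. By Jensen's inequality, $\bar c=\mathbb E[c_\psi\mid\pi(X)]$ lies in $\mathcal K$ and $J(\bar c)\le\mathbb E|\psi|$. The set $\mathcal K$ is closed, bounded and convex in $L^2(\mu)$, and $J$ is convex and continuous on it. Hence $J$ has a minimizer $c$.

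For rationals $0<v<v'<1$ and $\theta>0$, consider
$$E=\{p:c(p)<v,\ P_p(v)>\theta\},\qquad E'=\{p:c(p)>v',\ P_p(v')<\theta\}.$$
Suppose both have positive measure. Raise $c$ on $E$, staying below $v$, and lower it on $E'$, staying above $v'$, by the same positive total amount. This increases the integral of no convex function of $c$, and it strictly decreases $J$. That contradicts minimality.

After deleting countably many null sets, the implication in Theorem 5(c) therefore holds on the remaining vectors. Construct $h$ from these vectors as above. On the deleted set, redefine $c(p)=\sup\{v:P_p(v)>h(v)\}$. The greedy rule with coverage $c$ satisfies Theorem 5(d). $\square$

### A.3 PROOFS OF THEOREM 8 AND COROLLARY 9

*Proof of Theorem 8.* Let $T$ be harmless. For tie-free $p$, write $T_j$ for the entry of $T(p)$ at the label of rank $j$ in $p$. Every $A_q\circ T$ is greedy. Taking $q$ near $1$ shows that $T(p)$ vanishes outside the support of $p$.

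Moreover, $i<j$ and $T_j>0$ imply $T_i>T_j$. Otherwise, a threshold just above the total mass of the entries exceeding $T_j$ would include label $j$ with positive probability before label $i$ is fully included.

Consequently, $A_q(T(p))$ thresholds the continuous function $s(p,\cdot)$ that runs from $0$ to $1$ with slope $T_j/p_{(j)}$ on $(S_{j-1},S_j)$. For tie-free $p,p'$ and $v\in(0,1)$, we claim that
$$P_p(v)>P_{p'}(v+)\ \Longrightarrow\ s(p,v)\le s(p',v).\tag{8}$$
If not, a threshold $q$ strictly between the two scores gives $c_q(p)<v<c_q(p')$. Theorem 5(c) then yields $P_p(v)\le P_{p'}(v+)$, a contradiction.

Call $v$ *inner* for $p$ if $v\in(S_{j-1},S_j)$ for some $j\ge2$. In that case
$$\frac{1-v}{d-1}<P_p(v)=P_p(v+)<v.$$
Suppose $v$ is inner for both $p$ and $p'$. Choose a tie-free $\sigma\in\mathcal D$ with top entry $v$ and $d-1$ further entries so close to $(1-v)/(d-1)$ that $\sigma_{(2)}<\min\{P_p(v),P_{p'}(v)\}$. Since $P_\sigma(v)=v$ and $P_\sigma(v+)=\sigma_{(2)}$, applying (8) in both directions gives
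$$s(p,v)=s(\sigma,v)=s(p',v).$$

So $s(p,v)=F(v)$ at all inner points, for one function $F$. Every $v\in(1/d,1)$ is inner for some tie-free $p\in\mathcal D$, obtained by taking $p_{(1)}$ just below $v$. Hence $F$ is locally affine on $(1/d,1)$, and so it is affine, with some slope $\kappa\ge0$. Thus $T_j=\kappa p_{(j)}$ for $j\ge2$, and normalization gives (3). Letting $p$ approach $(\frac12,\frac12)$ in $T_1\ge T_2$ shows that $\kappa\le1$.

Conversely, APS applied to (3) uses the score $\kappa v+(1-\kappa)\min\{1,v/P_p(v)\}$, which satisfies (2). $\square$

*Proof of Corollary 9.* Let $p=(1-\theta,\theta)$ with $\theta=\min\{\lambda,\alpha\}$, and $p'=(1-\theta',\theta')$ with $\lambda<\theta'<1/2$. Truncation maps $p$ to a vertex and fixes $p'$. For $q$ slightly above $v=1-\alpha$, we have $c(p)=q(1-\theta)<v<q=c(p')$. Since $v\le1-\theta$,
$$m_p[c(p),v]=\frac1{1-\theta}<\frac1{1-\theta'}\le m_{p'}[v,c(p')].$$
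The two-point model in Lemma 13 has marginal coverage $1-\alpha$, and its excess size is positive by (6). $\square$
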